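\documentclass[10pt, twocolumn]{IEEEtran}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\vx{{\vec{x}}}
\def\vy{{\vec{y}}}
\def\vs{{\vec{s}}}

\begin{document}

\title{A Short Convergence Proof for\\ Communication-Free Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Duffy, Bordenave and Leith
that bounds the time taken by synchronous Communication-Free Learning
to solve a satisfiable Constraint Satisfaction Problem (CSP). Their
general bound and their sharper bound for graph colouring follow, with
unchanged constants, from one induction on the number of variables
that agree with a fixed solution. The induction examines a single
iteration of the algorithm. It replaces the sample path, the extremal
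sequence and the flame-front analysis of the original proof. A
separate example, with clauses of unbounded size, shows that the
exponent in the general bound must be quadratic in the number of
variables.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Constraint Satisfaction Problem (CSP) one seeks values for $N$
variables that make every clause in a given collection true. Channel
allocation in a wireless network is a problem of this kind, with the
added difficulty that the variables belong to devices that may be
unable to exchange messages. The Communication-Free Learning (CFL)
algorithm is designed for that setting. A variable whose clauses all
hold keeps its value. Any other variable draws a new one, giving each
candidate probability at least some constant $\gamma>0$.

Duffy, Bordenave and Leith \cite{DBL} proved that, if the CSP is
satisfiable and updates are synchronous, then with probability greater
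than $1-\epsilon$ CFL needs fewer than
$N\gamma^{-K}\log(\epsilon^{-1})$ iterations. Here $K=N(N+1)/2$ in
general and $K=2N$ for graph colouring. Our purpose is to give a
simpler proof. Its main idea can be seen with three variables.

\subsection{Motivating example: three variables}

Fix a solution and call a variable correct if it agrees with that
solution. A violated clause must involve an incorrect variable, so
until the CSP is solved some incorrect variable is always about to be
redrawn. At the first iteration we ask only for one correct variable,
which we get with probability at least $\gamma$. At the second we ask
that it stay correct and be joined by another, at cost $\gamma^2$. At
the third we ask that these two be joined by the last, at cost
$\gamma^3$. Hence three iterations solve the CSP with probability at
least $\gamma^{1+2+3}$.

At no point did we need to know how many variables were unsatisfied,
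or what the variables outside the chosen set did. Leaving them
uncontrolled is what shortens the argument.

\subsection{Contribution}

We make three contributions. Firstly, we prove the general bound of
\cite{DBL} by the argument just described, in which there is no
sequence of assignments to construct and no sum to maximize. Secondly,
we obtain the colouring bound from the same induction by giving each
vertex a weight of $0$, $1$ or $2$ and inspecting a single edge. The
passage from the induction to the stated bounds includes the rounding
needed to cover every $\epsilon\in(0,1)$. Thirdly, and independently of
the proof, we exhibit CSPs with clauses of unbounded size on which CFL,
for any fixed parameters, takes $\exp(\Omega(N^2))$ iterations with
probability tending to one.

Section \ref{sec:csp} fixes terminology and compares our argument with
earlier ones. Section \ref{sec:cfl} describes CFL and states the
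theorem, whose complete proof is Appendix \ref{app:proof}. Section
\ref{sec:hard} presents the hard instances and Section \ref{sec:conc}
concludes.

\section{CSPs and unsatisfied variables}
\label{sec:csp}

We work in the setting of \cite{DBL}.

\begin{definition}[CSP]
An assignment is a vector $\vx\in\{1,\ldots,D\}^N$. A CSP is a finite
family of $\{0,1\}$-valued functions of $\vx$, called clauses. A clause
$\Phi$ is violated by $\vx$ if $\Phi(\vx)=0$. A solution is an
assignment that violates no clause, and a CSP that has one is
satisfiable.
\end{definition}

With $D=1$ there is only one assignment and nothing to prove, so we
take $D\geq2$.

\begin{definition}[Unsatisfied variable]
Variable $i$ participates in $\Phi$ if $\Phi$ takes different values
on some two assignments that differ only in coordinate $i$. It is
unsatisfied in $\vx$ if it participates in a clause violated by $\vx$,
and satisfied otherwise.
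\end{definition}

Changing one coordinate at a time shows that the value of a clause is
determined by the values of its participants. In \emph{graph colouring}
the variables are the vertices of a graph and each edge $\{i,j\}$
contributes the clause $x_i\neq x_j$. A vertex is then satisfied
exactly when no neighbour shares its colour.

\subsection{Related work - earlier proofs follow a sample path}

The closest argument is the original one \cite[Appendix]{DBL}. It fixes
a solution and builds a sample path along which, at every iteration,
all unsatisfied variables move to their values in that solution. If
$n_t$ variables are unsatisfied at time $t$, the path has probability
at least $\gamma^{\sum_t n_t}$. One must then show that the path
terminates and bound $\sum_t n_t$. For a general CSP this is done by
identifying an extremal sequence $(n_t)$. For colouring it is done,
after Duffy, O'Connell and Sapozhnikov \cite{DOS}, by following a
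flame-front of dissatisfaction across the graph.

We retain from \cite{DBL} the fixed solution, the lower bound $\gamma$
and the division of time into blocks of length $N$. In the general case
we use a different event, which constrains only $k+1$ variables when
$k$ are known to be correct. In the colouring case we use the same move
as \cite{DBL}, and our weights encode its observation that a vertex
need be unsatisfied at most twice. The saving there lies in the
verification, which becomes a check of one edge over one iteration.

Checco and Leith \cite{CL13} treat colouring under sensing
restrictions. With perfect sensing their analysis gives the exponent
$N(N+1)/2$ for colouring, but not $2N$. In \cite{CL17} they carry the
sample path method over to a variant of CFL. Drift and potential
function arguments for decentralized colouring appear in
\cite{CL17,CdS,Bert}, but these require more colours than the maximum
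degree. We know of no earlier proof of both bounds other than that of
\cite{DBL}.

Two further ideas are borrowed. Counting agreements with a fixed
solution, and noting that every violated clause contains a
disagreement, is how Papadimitriou \cite{Papa} and Sch\"oning
\cite{Sch} analyze random walk solvers. Multiplying the probabilities
of successive unit improvements in that count is used for randomized
search heuristics by Doerr \cite[Theorem 5]{Doerr}, who traces it to
Droste, Jansen and Wegener. Our proofs invoke no result from any of
these papers.

\section{Convergence of the solver}
\label{sec:cfl}

\subsection{The CFL algorithm}

Fix parameters $a,b\in(0,1]$. Variable $i$ holds a probability vector
$(p_{i,1},\ldots,p_{i,D})$, initially uniform. At each time
$t=0,1,\ldots$ all variables independently draw values from their
vectors, producing an assignment $X(t)$. If $i$ is satisfied in $X(t)$,
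its vector becomes the point mass at $X_i(t)$. If not, it sets
\begin{align*}
p_{i,j}\leftarrow(1-b)p_{i,j}+\frac{1}{D-1+a/b}
\begin{cases}
a & \text{if } j=X_i(t),\\
b & \text{if } j\neq X_i(t).
\end{cases}
\end{align*}
The $D$ added terms sum to $b\leq1$, so the smallest of them obeys
\begin{align*}
\gamma:=\frac{\min(a,b)}{D-1+a/b}\leq\frac1D.
\end{align*}
Besides this inequality and the uniformity of $X(0)$, we use only the
following property, which is read off from the update rule.

\begin{quote}
(P) Given $X(0),\ldots,X(t)$, the coordinates of $X(t+1)$ are
independent. A variable satisfied in $X(t)$ keeps its value, and an
unsatisfied one takes each value with probability at least $\gamma$.
\end{quote}

In particular, CFL never leaves a solution. As in
\cite[Appendix]{DBL}, the number of iterations is
\begin{align*}
\tau:=\inf\{t\geq0: X(t)\text{ is a solution}\}.
\end{align*}

\subsection{CFL solves every satisfiable CSP}

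The following is Theorem 1 of \cite{DBL}. Its new proof is given in
Appendix \ref{app:proof}.

\begin{theorem}
\label{thm:main}
For every satisfiable CSP with $N$ variables and every
$\epsilon\in(0,1)$,
\begin{align*}
P\left(\tau<N\gamma^{-K}\log(\epsilon^{-1})\right)>1-\epsilon
\end{align*}
with $K=N(N+1)/2$. For a satisfiable graph colouring problem the same
holds with $K=2N$.
\end{theorem}

Letting $\epsilon$ tend to zero recovers the qualitative statement.

\begin{corollary}
On a satisfiable CSP, $\tau$ is almost surely finite.
\end{corollary}

\section{Case study: a CSP with quadratic exponent}
\label{sec:hard}

Our proof pays for every correct variable afresh at each iteration and
gains just one more in return. This looks wasteful, and it is
conjectured in the conclusions of \cite{DBL} that the truth for general
CSPs is nearer to the colouring bound. There are, however, CSPs that
force exactly this behaviour.

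For $1\leq i\leq N$, let $\Phi_{i,i}$ be violated when $i$ is the first
index with $x_i\neq1$. For $i<j\leq N$, let $\Phi_{i,j}$ be violated
when $\Phi_{i,i}$ is violated and $x_j=1$. The only solution is
$(1,\ldots,1)$, and the participants of $\Phi_{i,j}$ are $1,\ldots,i$
and $j$. In any other assignment, therefore, the unsatisfied variables
are those equal to $1$ together with the first that is not.

\begin{theorem}
\label{thm:lower}
Fix $D\geq2$ and $a,b\in(0,1]$. Put $\rho=1-(D-1)\gamma\in[1/D,1)$ and
$C=\prod_{k\geq1}(1-\rho^k)^{-1}<\infty$. For the CSP above and every
integer $T\geq1$,
\begin{align*}
P(\tau<T)\leq
C\left(T\rho^{N(N+1)/2}+\rho^{N/2}(1+\rho^{N/2})^N\right).
\end{align*}
\end{theorem}

The proof is in Appendix \ref{app:lower}. The second term vanishes as
$N\to\infty$, so $\tau\geq\rho^{-N(N+1)/2}/N$ with probability tending
to one. Thus no bound of the form $\exp(o(N^2))$ holds for all
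satisfiable CSPs. When $a=b=1$ we have $\rho=\gamma=1/D$, and for fixed
$\epsilon$ the general bound of Theorem \ref{thm:main} is then sharp to
within a factor $O(N)$.

\section{Conclusions}
\label{sec:conc}

Both convergence bounds for CFL come from asking what it costs to gain
one correct variable. In general the cost is that of protecting the
variables already gained, which produces the exponent $1+2+\cdots+N$.
In graph colouring it can be charged to a total weight of at most $2N$.
The quadratic exponent is unavoidable when clauses may be arbitrarily
large. We have not determined whether it is needed for clauses of
bounded size, as in 3-SAT.

\appendices

\section{Convergence Proof}
\label{app:proof}

Fix a solution $\vs$ and call variable $i$ \emph{correct} in $\vx$ if
$x_i=s_i$. Give a variable weight $2$ if it is incorrect, $1$ if it is
correct but unsatisfied, and $0$ otherwise. Let $w(\vx)\leq2N$ be the
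total weight.

\begin{lemma}
\label{le:ind}
Let $0\leq k\leq N$ and suppose that $X(t)=\vx$ has at least $k$
correct variables. Given $X(0),\ldots,X(t)$, the probability that
$X(t+N-k)$ is a solution is at least
\begin{enumerate}
\item[(i)] $\gamma^{(k+1)+\cdots+N}$ for any CSP;
\item[(ii)] $\gamma^{w(\vx)}$ for graph colouring.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use downward induction on $k$, for all $t$ at once. If $\vx$ is a
solution, as it is when $k=N$, the probability is $1$. Otherwise some
clause is violated by $\vx$ but not by $\vs$, so one of its
participants, $i$, is both incorrect and unsatisfied.

(i) Take $i$ together with any $k$ correct variables. Each of these is
unsatisfied, or else satisfied and correct. By (P), all $k+1$ are
correct in $X(t+1)$ with probability at least $\gamma^{k+1}$. The
induction hypothesis at time $t+1$ supplies the remaining factor.

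(ii) Let $\vy$ be obtained from $\vx$ by giving each unsatisfied vertex
its colour in $\vs$, and let $u$ be the number of these vertices. By
(P), $X(t+1)=\vy$ with probability at least $\gamma^u$. A vertex $v$
that is correct in $\vx$ has weight $0$ in $\vy$. Indeed $y_v=s_v$, and
a neighbour $j$ either was unsatisfied, so that $y_j=s_j\neq s_v$, or
was satisfied, so that $y_j=x_j\neq x_v=s_v$. Incorrect unsatisfied
vertices drop from weight $2$ to at most $1$, and incorrect satisfied
vertices stay at $2$. Hence $w(\vy)\leq w(\vx)-u$. As $i$ has become
correct, $\vy$ has at least $k+1$ correct vertices, and the induction
hypothesis gives probability at least
$\gamma^u\gamma^{w(\vy)}\geq\gamma^{w(\vx)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Put $q=\gamma^K$. The uniform assignment $X(0)$ is a solution with
probability at least $D^{-N}\geq\gamma^N\geq q$. By Lemma \ref{le:ind}
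with $k=0$, each subsequent block of $N$ iterations ends in a solution
with probability at least $q$, whatever preceded it. Let
$T=Nq^{-1}\log(\epsilon^{-1})$ and take the integer $n\geq0$ with
$nN<T\leq(n+1)N$. Then
\begin{align*}
P(\tau\geq T)\leq P(\tau>nN)\leq(1-q)^{n+1}<e^{-qT/N}=\epsilon,
\end{align*}
which is the assertion.
\end{IEEEproof}

We remark that colouring was used only to show that $v$ is satisfied in
$\vy$, and this is true whenever every clause has at most two
participants. If a clause involving $v$ has a second participant that
was satisfied in $\vx$, then it held in $\vx$ and its arguments are
unchanged. If not, all its participants are correct in $\vy$. So $K=2N$
is valid for every satisfiable CSP of this type.

\section{Lower Bound Proof}
\label{app:lower}

This appendix plays no part in the proof of Theorem \ref{thm:main}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
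Let $R_t$ be the number of ones in $X(t)$ and set
\begin{align*}
m_k(t)=E\left[\binom{R_t}{k}1_{\{\tau\geq t\}}\right],
\qquad S_k=\sum_{t=0}^{T-1}m_k(t),
\end{align*}
so that $S_0\leq T$ and $S_N=P(\tau<T)$. If $\tau>t$, only the $R_t+1$
unsatisfied variables can equal $1$ at time $t+1$. By (P) they do so
independently, each with probability at most $\rho$. For
$1\leq k\leq N$, the conditional mean of $\binom{R_{t+1}}{k}$ is
therefore at most $\rho^k\binom{R_t+1}{k}$, and Pascal's rule gives
\begin{align*}
m_k(t+1)\leq\rho^k\left(m_k(t)+m_{k-1}(t)\right).
\end{align*}
Also $m_k(0)=\binom{N}{k}D^{-k}\leq\binom{N}{k}\rho^k$. Summing over
$t$ and rearranging,
\begin{align*}
S_k\leq\frac{\rho^k}{1-\rho^k}\left(S_{k-1}+\binom{N}{k}\right).
\end{align*}
Applying this for $k=1,\ldots,N$ yields
\begin{align*}
S_N\leq C\left(T\rho^{1+\cdots+N}
+\sum_{k=1}^N\binom{N}{k}\rho^{k+\cdots+N}\right).
\end{align*}
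Since $k+\cdots+N\geq(N-k+1)N/2$, the binomial theorem bounds the last
sum by $\rho^{N/2}(1+\rho^{N/2})^N$.
\end{IEEEproof}

\end{document}
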